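# Understanding the Cost of Gradient Regularization: Optimal Finite-Difference Computation and Lower Bounds for Exact Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient regularization (GR) requires the product of the Hessian with the gradient. In an $L$-layer network, double backpropagation obtains the GR update with $9L-5$ matrix multiplications, and a finite difference approximates it with $6L-2$. These are the costs of two particular algorithms, and they leave open whether a better exact algorithm closes the gap. We prove that none does. We consider all programs built from matrix products, transposes, vector operations and arbitrary smooth entrywise maps, and we charge only for matrix products. For every smooth non-affine activation, every depth, and width and batch size at least 64, exact GR requires precisely $9L-5$ products. The minimum is $6L-2$ for approximating GR and for sharpness-aware minimization, and $3L-1$ for the plain gradient. We also determine the optimum when products are weighted by their sizes. Double backpropagation is then suboptimal for small batches, and we give an optimal replacement. Finally, we show that the gap is a general feature of differentiation. For a family of $d$ Taylor coefficients of the gradient, finite differences attain the optimum of $3d$ products per layer, while every exact method needs at least $6d-3$.

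## 1 Introduction

Penalizing the norm of the gradient is a simple way to improve generalization in deep learning (Barrett & Dherin, 2021; Smith et al., 2021). Its main drawback, shared with sharpness-aware minimization (SAM) (Foret et al., 2021), is the cost of each update. Karakida et al. (2022) compared two implementations of GR by counting matrix multiplications. They obtained about $6L$ for a finite difference and about $9L$ for double backpropagation (DB), and they observed the same ordering in wall time.

A comparison of two upper bounds leaves three questions open. First, the gap could be a defect of DB. Exact GR is the limit of algorithms that cost $6L$, so one might expect an exact algorithm of the same cost. Second, the finite difference could itself be wasteful. Its two passes share the data and nearly the same weights, and the ascent direction is built from matrices already in memory. Third, it is not known whether the gap is special to GR or belongs to automatic differentiation in general.

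These questions call for lower bounds against all algorithms. Such bounds cannot be read off the computational graph, because an algorithm need not compute the usual intermediate values. It may reassociate products, mix different layers, or cancel terms through nonlinear entrywise maps. In this work we allow all of these operations and answer the three questions, with exact constants.

- We prove that exact GR needs $9L-5$ matrix products. We also prove that $6L-2$ is optimal for approximating it, and for evaluating the finite-difference update at any nonzero step, including the SAM update (Theorem 3.2).
- We determine the minimal arithmetic work for every ratio of batch size to width. An algorithm based on Gram matrices attains it for small batches (Theorem 3.3).
- We extend the separation to Hessian-vector products and to derivatives of every order. The exact cost is governed by a tensor rank, and finite differences are always optimal among approximations (Theorem 4.1).

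The main tool is a rigidity property of nonlinear networks. The product formed at each layer can be recovered from the final output by linear operations that preserve what a program has computed. Every correct program must therefore pay for these products, even if it never stores them.

## 2 Preliminaries

### 2.1 Gradient Regularization

Consider a fully connected network with $L\ge2$ layers and weights $\theta=(W_1,\dots,W_L)$, where $W_l\in\mathbb R^{m\times m}$. For a batch $X\in\mathbb R^{m\times n}$, put
$$A_0=X,\qquad U_l=W_lA_{l-1},\qquad A_l=\phi(U_l)\quad(l<L).$$
The loss $\mathcal L$ is the softmax cross-entropy of the columns of $U_L$, summed over the batch. The columns of the label matrix $Y$ are probability vectors. Backpropagation computes the blocks $G_l$ of $\nabla\mathcal L$ by
$$B_L=\operatorname{softmax}(U_L)-Y,\quad C_l=W_{l+1}^\top B_{l+1},\quad B_l=\phi'(U_l)\circ C_l,\quad G_l=B_lA_{l-1}^\top ,$$
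where $\circ$ is the entrywise product.

For $\gamma>0$ and $\varepsilon\neq0$, define
$$F_{\gamma,\varepsilon}=\nabla\mathcal L(\theta)+\gamma\,\frac{\nabla\mathcal L(\theta+\varepsilon\nabla\mathcal L(\theta))-\nabla\mathcal L(\theta)}{\varepsilon},\qquad F_{\gamma,0}=\nabla\mathcal L+\gamma\,\nabla^2\mathcal L\,\nabla\mathcal L .$$
Thus $F_{\gamma,0}$ is the gradient of $\mathcal L+\frac\gamma2\|\nabla\mathcal L\|^2$. Positive and negative $\varepsilon$ give the forward and backward differences of Karakida et al. (2022). The choice $\varepsilon=\gamma$ gives SAM without gradient normalization.

### 2.2 Algorithms

**Finite difference.** One backpropagation uses $3L-1$ matrix products. Two of them give $F_{\gamma,\varepsilon}$ with $6L-2$.

**Double backpropagation.** Let a dot denote the divided difference of a quantity between $\theta+\varepsilon\nabla\mathcal L$ and $\theta$. For $\varepsilon=0$, it denotes the derivative in the direction $\nabla \mathcal L$. Then $\dot A_0=0$ and
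$$\begin{aligned}
\dot U_l&=W_l\dot A_{l-1}+G_l(A_{l-1}+\varepsilon\dot A_{l-1}),\\
\dot C_{l-1}&=W_l^\top\dot B_l+G_l^\top(B_l+\varepsilon\dot B_l),\\
\dot G_l&=B_l\dot A_{l-1}^\top+\dot B_l(A_{l-1}+\varepsilon\dot A_{l-1})^\top .
\end{aligned}\tag{1}$$
The matrices $\dot A_l$ and $\dot B_l$ follow by entrywise and vector operations. At $\varepsilon=0$, the three lines take $2L-1$, $2L-2$ and $2L-1$ products. Together with the first pass, this gives $F_{\gamma,0}$ with $9L-5$ products.

### 2.3 Related Work

The three counts above appear, as upper bounds, in Appendix A.2 of Karakida et al. (2022). DB goes back to Drucker & LeCun (1992), and exact Hessian-vector products to Pearlmutter (1994). Baur & Strassen (1983) and Griewank & Walther (2008) give general upper bounds on the cost of derivatives. Standard automatic differentiation can be suboptimal: Etmann (2019) saves roughly a third of the computation for certain Jacobian penalties.

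Existing hardness results address different questions. Naumann (2008) shows that finding an optimal Jacobian accumulation is NP-complete. Bolte et al. (2022) reduce matrix multiplication to the computation of many directional derivatives. Sangha (2025) formulates higher-order differentiation over Weil algebras and counts the passes needed by first-order schedules. To our knowledge, no earlier result determines the optimal number of products for differentiating a given network, or separates exact differentiation from finite differences for it.

We use several known ideas. Multiplication of dual numbers has rank 3 and border rank 2, which is a basic example of approximate bilinear computation (Bini et al., 1980). Our rank estimates use the substitution method (see Bürgisser et al., 1997), and Section 4 uses the bound of Alder & Strassen (1981). These results concern bilinear maps with independent inputs. In our problem the operands are nonlinear functions of one another, and an algorithm is not required to form them. To overcome this, we use the gluing algebra and linear independence of graph polynomials (Lovász, 2012), together with the classical series and parallel decompositions of two-terminal graphs. The Gram reassociation in our upper bound is the one used for per-example gradient norms by Goodfellow (2015) and Li et al. (2022).

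## 3 Optimal Cost of GR

### 3.1 Setting

Each axis of a matrix is a *feature* axis of size $m$, a *sample* axis of size $n$, or a *trivial* axis of size 1. We keep feature and sample axes distinct even when $m=n$. A **program** is a finite sequence of the following operations.

1. Read an input, an identity matrix $I$, or an all-ones matrix $J$ of any shape.
2. Transpose an earlier matrix.
3. Apply a function $h$ entrywise to any number of earlier matrices of the same shape. The function may be any smooth function on an open set containing its arguments.
4. Multiply two earlier matrices along a common axis.

A product is **charged** if none of its three axes is trivial. Everything else is free, including linear combinations, Hadamard products, matrix-vector products, broadcasting, traces and softmax. A program may depend on $L,m,n,\phi,\gamma$ and $\varepsilon$, and its length is unrestricted.

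Let $N(F)$ be the least number of charged products in a program that computes $F$. A sequence of programs *approximates* $F$ if its outputs and their partial derivatives converge pointwise to those of $F$. Let $\underline N(F)$ be the least number of charged products with which $F$ can be approximated. Finite differences approximate $F_{\gamma,0}$ in this sense, because $F_{\gamma,\varepsilon}$ is jointly smooth in $\varepsilon$ and the inputs.

We also consider the *work*, in which a charged product of an $a\times b$ and a $b\times c$ matrix costs $abc$. The corresponding minima are $\operatorname{Work}(F)$ and $\underline{\operatorname{Work}}(F)$.

**Assumption 3.1.** (i) The activation $\phi$ is smooth and not affine. (ii) $m,n\ge64$.

Condition (i) covers tanh, sigmoid, softplus, GELU and SiLU. The threshold in (ii) does not depend on the depth.

### 3.2 Results

**Theorem 3.2.** *Under Assumption 3.1, for every $L\ge2$ and $\gamma>0$,*
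$$N(F_{\gamma,0})=9L-5,\qquad \underline N(F_{\gamma,0})=6L-2,\qquad N(F_{\gamma,\varepsilon})=6L-2\quad(\varepsilon\ne0).$$

The proof is in Appendices B and C. The optimal cost is constant for $\varepsilon\ne0$ and jumps by $3(L-1)$ at $\varepsilon=0$. Theorem 4.1 below gives $N(\nabla\mathcal L)=3L-1$, so SAM costs exactly twice as much as a gradient when both are implemented optimally.

The count treats all products alike, although a product with two sample axes is cheap when the batch is small. The next theorem accounts for this.

**Theorem 3.3.** *Put $\rho=n/m$. Under the same conditions,*
$$\begin{aligned}
\underline{\operatorname{Work}}(F_{\gamma,0})&=m^2n\,\big[\,6L-4+2\min(1,\rho)\,\big],\\
\operatorname{Work}(F_{\gamma,0})&=\underline{\operatorname{Work}}(F_{\gamma,0})+m^2n\,(L-1)\min(3,4\rho).
\end{aligned}$$

DB is therefore optimal in work when $n\ge m$. When $n<3m/4$, it is cheaper in every layer to avoid forming $G_l$, by using
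$$G_lA_{l-1}=B_l(A_{l-1}^\top A_{l-1}),\qquad G_l^\top B_l=A_{l-1}(B_l^\top B_l).\tag{2}$$
For example, at $n=m/4$ exact GR costs $7m^2n$ per layer, compared with $9m^2n$ for DB and $6m^2n$ for the finite difference.

All our lower bounds remain valid if products with three feature axes, or three sample axes, are made free. They also use only the derivatives of order at most 31 at one input, the *base point* of Appendix B. This has a consequence for numerical stability.

**Corollary 3.4.** *Suppose that a sequence of programs, differing only in their entrywise maps, approximates $F_{\gamma,0}$ with fewer than $9L-5$ charged products. Then the Taylor coefficients of order at most 31 of these maps, taken at the arguments they receive at the base point, are unbounded.*

In other words, every scheme cheaper than DB contains a diverging coefficient, as the finite difference does in its factor $1/\varepsilon$.

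### 3.3 Idea of the Proof

We expand each matrix of a program as a linear combination of graphs with two terminals. Matrix products join graphs in series, and entrywise products join them in parallel. Graphs joined in series are algebraically independent with respect to the parallel product. Up to terms that we can discard, an output is therefore a polynomial in the inputs and the products that the program has paid for.

Partial derivatives of this polynomial have the same property. Because $\phi''\not\equiv0$, the first-layer gradient contains a nondegenerate quadratic form in the products of *all* layers. Differentiating this form shows that each of those products is a linear combination of the ones paid for. What remains is a problem about rank-one tensors, which we solve exactly.

## 4 Beyond GR: Derivatives of Any Order

Let $\Lambda\subset\mathbb N^k$ be a nonempty, downward closed set of $d$ multi-indices. Given inputs $\theta^{(\nu)}$ for $\nu\in\Lambda$, put $\theta(t)=\sum_{\nu\in\Lambda}\theta^{(\nu)}t^\nu$. Let $F_\Lambda$ be the family of Taylor coefficients of $\nabla\mathcal L(\theta(t))$ indexed by $\Lambda$. Define the algebra
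$$\mathbb A=\mathbb R[t_1,\dots,t_k]/(t^\nu:\nu\notin\Lambda).$$
We write $R(\cdot)$ for the tensor rank of multiplication in an algebra, and $\mathbb A^j$ for the direct product of $j$ copies of $\mathbb A$.

**Theorem 4.1.** *Under Assumption 3.1,*
$$\underline N(F_\Lambda)=d\,(3L-1),$$
*and finite differences attain this value. The exact cost satisfies*
$$3(2d-1)(L-1)+2d\ \le\ \tfrac32R(\mathbb A^{2L-2})+2d\ \le\ N(F_\Lambda)\ \le\ 3(L-1)R(\mathbb A)+2d .$$
*All these inequalities are equalities for $\Lambda=\{0,e_1,\dots,e_k\}$ and for $\Lambda=\{0,1,\dots,k\}\subset\mathbb N$.*

The derivation is in Appendix D. The following table collects the optimal counts.

| Task | Exact | Approximate |
|---|---|---|
| Gradient | $3L-1$ | $3L-1$ |
| GR update | $9L-5$ | $6L-2$ |
| Gradient and $k$ Hessian-vector products | $(6k+3)L-4k-1$ | $(k+1)(3L-1)$ |
| Gradient to order $k$ along a general curve | $(6k+3)L-4k-1$ | $(k+1)(3L-1)$ |

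For deep networks, exactness costs a factor approaching at least $2-1/d$. The second and third rows agree at $k=1$. Thus the fact that the direction in GR is the gradient itself does not save a single product.

## 5 Discussion

The advantage of finite differences found by Karakida et al. (2022) holds against every exact program in our model. It comes from the gap between rank and border rank for dual numbers, and the nonlinearity forces a program to pay this gap in every layer. Small batches reduce the gap in work by exactly the amount in Theorem 3.3.

The scope of the model should be kept in mind. Matrix multiplication is a black box, so we exclude splitting into blocks, as in Strassen's algorithm, and savings inside a symmetric product. Programs are deterministic and must accept soft labels, since our hard input has uniform labels. We take all layers to have the same width. Finally, the lower bounds need a point with $\phi''\neq0$, so they do not cover algorithms specialized to ReLU.

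The method of Appendix B does not depend on the architecture. It would be interesting to apply it to attention, where consecutive linear maps allow more reassociation.

# Appendices

## A Upper Bounds

Section 2.2 gives the upper bounds of Theorem 3.2. For Theorem 3.3, consider first exact GR. In each layer $l\ge2$, compute
$$W_lA_{l-1},\quad W_l^\top B_l,\quad W_l\dot A_{l-1},\quad W_l^\top\dot B_l,\quad (B_l+\gamma\dot B_l)A_{l-1}^\top,\quad B_l\dot A_{l-1}^\top ,$$
at a cost of $6m^2n$. The remaining terms are $G_lA_{l-1}$ and $G_l^\top B_l$. They cost $3m^2n$ if we form $G_l$, and $4mn^2$ if we use (2).

In the first layer we need $W_1X$, $(B_1+\gamma\dot B_1)X^\top$ and $\dot U_1=B_1X^\top X$. With the cheaper bracketing of the last product, these cost $(2+2\min(1,\rho))m^2n$. Summing over the layers gives the exact bound.

For the approximate bound, run two backpropagations in the layers $l\ge2$ and treat the first layer as above.

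## B Graph Expansion of Programs

There is an interval on which $\phi''\ne0$, and on it $\phi$ and $\phi'$ have finitely many zeros. We can therefore choose $\alpha\ne0$ such that $\phi(\alpha)$, $\lambda:=\phi'(\alpha)$ and $\mu:=\phi''(\alpha)$ are nonzero. Put $w=\alpha/\phi(\alpha)$, fix $Y=J/m$, and write
$$X=\phi(\alpha)J+x,\qquad W_l=wI+\delta W_l .$$
We call $x$ and the $\delta W_l$ the *variables*. The **base point** is the input at which they vanish. There $U_l=\alpha J$, while $B_l$, $C_l$, $G_l$ and all dotted quantities are zero.

### B.1 Diagrams

A *diagram* is a finite directed multigraph in which each vertex has the feature or the sample kind. Each edge is labeled by a variable, and its tail and head have the kinds of that variable's row and column axes. One vertex is marked as the row terminal and one as the column terminal. The terminals may coincide, and a terminal is omitted for a trivial axis. Unmarked vertices are not isolated. We identify isomorphic diagrams, and the *degree* of a diagram is its number of edges.

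A diagram defines a matrix. Its $(i,j)$ entry is a sum over all assignments of indices to vertices that give $i$ and $j$ to the terminals. Each summand is the product of the variable entries on the edges. The diagrams without edges are the matrices $I$ and $J$.

Transposition swaps the terminals. The Hadamard product glues corresponding terminals. The matrix product glues the two inner terminals and removes their marks, and an isolated unmarked vertex becomes a factor $m$ or $n$.

**Lemma B.1.** *Diagrams of a given shape and of degree at most 31 are linearly independent as matrix-valued polynomials.*

*Proof.* In a nontrivial relation, take a diagram $\Gamma$ with the largest number of vertices. It has at most 64, so we can assign distinct indices to its vertices of each kind. This gives a monomial in a particular entry.

Suppose that a diagram $\Gamma'$ in the relation contributes the same monomial to the same entry. Its assignment maps its vertices onto the indices used by $\Gamma$. By maximality this map is a bijection, and hence an isomorphism. So the monomial cannot cancel, which is a contradiction. ∎

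### B.2 Symbols

A diagram with at least one edge is *proper* if it has two distinct terminals and every edge lies on a simple path between them, ignoring directions. Other diagrams with edges are *degenerate*. Let $\mathcal N$ be the formal span of the proper diagrams.

Hadamard and matrix products of proper diagrams are proper. A product with a degenerate factor is degenerate. Indeed, if a simple path between the new terminals uses an edge of one factor, it restricts to a simple path between the terminals of that factor. Moreover, $I\circ\Gamma$, $J\Gamma$ and $\Gamma J$ are degenerate whenever $\Gamma$ has an edge. A free product never yields a proper diagram.

By induction along the program, each matrix $Z_i$ equals $c_iJ+b_iI$ at the base point, with $b_i=0$ unless both axes are nontrivial and of the same kind. We define its **symbol** $[Z_i]\in\mathcal N$ recursively. Put $[X]=x$ and $[W_l]=\delta W_l$. Constants, vectors, scalars and results of free products have symbol zero. For transposes, charged products and entrywise maps, put
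$$\begin{gathered}
[Z^\top]=[Z]^\top,\qquad [Z_1Z_2]=[Z_1][Z_2]+b_1[Z_2]+b_2[Z_1],\\
[h(Z_1,\dots,Z_k)]=h_c([Z_1],\dots,[Z_k]).
\end{gathered}\tag{S.1}$$
Here $h_c$ is the Taylor polynomial of degree 31 of $h(c+\cdot)-h(c)$, with $c=(c_1,\dots,c_k)$, evaluated using $\circ$.

**Lemma B.2.** *The Taylor expansion of $Z$ through degree 31 is a unique linear combination of diagrams. Its proper part agrees with $[Z]$ through degree 31.*

*Proof.* We argue by induction. Transposes and products follow from the gluing rules. For an entrywise map, let $p_c$ and $p_{c+b}$ be the Taylor polynomials of $h$ about $c$ and $c+b$. Through degree 31,
$$h(Z)=p_c(Z)+I\circ\big(p_{c+b}(Z)-p_c(Z)\big),$$
where the second term is absent if $b=0$. That term has no proper part, and the first term gives (S.1). Uniqueness is Lemma B.1. ∎

Consequently, programs that compute the same function have the same output symbols through degree 31. Along an approximating sequence, the output symbols converge through degree 31.

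### B.3 What a Program Must Contain

Proper diagrams have two unique factorizations.

**Parallel factorization.** Call two edges equivalent if they are connected through nonterminal vertices. Each class, together with the terminals, is a proper diagram. A diagram with only one class is *prime*. For each shape, $(\mathcal N,\circ)$ is thus the ring of polynomials without constant term in the primes. The words *linear part* and *quadratic part* always refer to this polynomial ring.

**Series factorization.** The nonterminal vertices that lie on every path between the terminals occur in a fixed order. Cutting at them writes the diagram uniquely as a matrix product of diagrams without such vertices, which we call *atoms*. The number of factors is the *length*. Under the matrix product, $\mathcal N$ is thus freely generated by the atoms, subject only to matching shapes. We write $\hat y$ for the length-one part of $y\in\mathcal N$.

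A diagram of length at least two is prime, because all its edges are connected to a cut vertex. Equivalently, every Hadamard product of two or more proper diagrams is an atom.

We need two families of linear maps. We say that a map has *drop* $k$ if it lowers degrees by at most $k$.

- For a linear functional $\xi$ on the span of the primes, $\partial_\xi$ is the derivation of the polynomial ring with $\partial_\xi\Gamma=\xi(\Gamma)$ on primes. If $\xi$ is supported in degrees at most $k$, then $\partial_\xi$ has drop $k$.
- For a matrix product $u$ of $k\geq 1$ single edges, $S_u$ sends $\Gamma u$ to $\Gamma$ when $\Gamma$ is an atom, and sends all other diagrams to zero. It has drop $k$.

Given a program, let $E$ be the span of the elements $[Z_1][Z_2]$, over its charged products, and of their transposes. Let $\mathcal H$ be the Hadamard subalgebra of $\mathcal N$ generated by $E$ and the single edges.

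**Lemma B.3.** *Every symbol of the program lies in $\mathcal H$. For $y\in\mathcal H$:*

1. *$y-\hat y\in E$.*
2. *The quadratic part $y_2$ of $y$, and every $\partial_\xi y_2$, lie in $\mathcal H$.*
3. *$S_uy\in\mathcal H$.*

*Proof.* The first claim follows from (S.1). Let $\mathcal V$ be the span of the single edges. Both $\mathcal V$ and $E$ consist of linear forms in the primes. A subalgebra generated by linear forms is graded, and derivatives of its quadratic elements are combinations of those forms. This proves (2).

Let $\mathcal P$ be the sum of $\mathcal V$ and the parts of $\mathcal H$ of polynomial degree at least two. It lies in the span of the atoms, whereas $E$ has no length-one part. Hence $\mathcal H=\mathcal P\oplus E$ and $\hat y\in\mathcal P$, which proves (1).

Applying the same reasoning to an initial segment of the program shows that the symbol of each operand is an element of $\mathcal P$ plus a combination of earlier generators of $E$. By induction, $E\subset\sum_{k\ge2}\mathcal P^k$, where the powers are matrix products. By unique series factorization, $S_u$ maps $\mathcal P^k$ into $\mathcal P$ for every $k\geq1$. This proves (3). ∎

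## C Lower Bounds for GR

### C.1 Symbols of the Two Passes

We first compute the symbols in the algorithms of Section 2.2. Put $T=2L-1$ and $j^*=T-j$. We list the forward and backward quantities in one sequence:
$$\begin{aligned}
v_l&=[A_l]\ \ (0\le l<L), & v_{2L-l}&=[B_l]\ \ (1\le l\le L),\\
z_l&=[U_l]\ \ (1\le l\le L), & z_{2L-l}&=[C_l]\ \ (1\le l<L).
\end{aligned}$$
Define $\dot v_j$ and $\dot z_j$ in the same way, so that $v_0=x$ and $\dot v_0=0$. Put $\omega_j=\delta W_{j+1}$ for $0\le j<L$, and $\omega_j=\delta W_{2L-j}^\top$ for $L\le j<T$. These are $T$ distinct single edges.

By (1) and (S.1), for $0\le j<T$ we have $z_{j+1}=wv_j+f_j$ and $\dot z_{j+1}=w\dot v_j+\dot f_j$, where
$$f_j=\omega_jv_j,\qquad \dot f_j=\omega_j\dot v_j+v_{j^*}v_j^\top(v_j+\varepsilon\dot v_j).\tag{S.2}$$
For $0\le j\le T$, put
$$o_j=v_{j^*}(v_j+\gamma\dot v_j)^\top+\gamma\,\dot v_{j^*}(v_j+\varepsilon\dot v_j)^\top .\tag{S.3}$$
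The $l$-th block of $F_{\gamma,\varepsilon}$ has symbol $o_{l-1}$, and $o_j^\top=o_{j^*}$.

The softmax normalizer is broadcast from a vector, so its symbol is zero. Up to Hadamard terms of order three in $z$, we therefore have $v_k=\lambda_kz_k+\chi_k(z)$. Here $\lambda_L=1/m$, $\lambda_k=\lambda$ for $k\ne L$, and
$$\chi_k(z)=\begin{cases}\frac\mu2\,z_k\circ z_k&(k<L),\\[2pt] \frac1{2m}\,z_L\circ z_L&(k=L),\\[2pt] \mu\,z_k\circ z_{2L-k}&(k>L).\end{cases}$$

Let $\zeta_k$ and $\dot\zeta_k$ be the linear parts of $z_k$ and $\dot z_k$. All terms of $f_j$ and $\dot f_j$ have length at least two and are therefore prime. Hence
$$\zeta_1=wx+f_0,\quad \dot\zeta_1=\dot f_0,\quad \zeta_{j+1}=w\lambda_j\zeta_j+f_j,\quad \dot\zeta_{j+1}=w\lambda_j\dot\zeta_j+\dot f_j .\tag{S.4}$$
The quadratic part of $v_k$ is $Q_k(\zeta)$, where $Q_0=0$ and $Q_k=w\lambda_kQ_{k-1}+\chi_k$. Taking the divided difference, or the derivative if $\varepsilon=0$, shows that the quadratic part of $\dot v_k$ is
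$$2Q_k(\zeta,\dot\zeta)+\varepsilon Q_k(\dot\zeta),\tag{S.5}$$
where $Q_k(\cdot,\cdot)$ is the associated symmetric bilinear form.

Each $Q_k$ is a combination of $\chi_1,\dots,\chi_k$ with all coefficients nonzero. Thus $Q_1,\dots,Q_T$ are linearly independent as forms in $T$ variables. Moreover, **$Q_T$ is nondegenerate**. Indeed, its derivatives in $\zeta_L,\dots,\zeta_T$ are nonzero multiples of $\zeta_L,\dots,\zeta_1$. For $l<L$, its derivative in $\zeta_l$ is a nonzero multiple of $\zeta_{2L-l}$ plus a multiple of $\zeta_l$.

**Lemma C.1.**

1. *The elements $x,\zeta_1,\dots,\zeta_T,\dot\zeta_1,\dots,\dot\zeta_T$ admit dual functionals. Those for $x$ and $\zeta_k$ can be supported in degrees at most 2, and those for $\dot\zeta_k$ in degrees at most 6.*
2. *The length-one parts of $v_0,\dots,v_T,\dot v_1,\dots,\dot v_T$ are linearly independent after truncation to degree 8.*

*Proof.* (1) The degree-one part of $v_j$ is $\sigma_jx$, with $\sigma_j=\prod_{1\le i\le j}w\lambda_i\ne0$. So $f_j$ equals $\sigma_j\omega_jx$ plus terms of higher degree. By (S.4), $x,\zeta_1,\dots,\zeta_T$ are independent after truncation to degree 2. By induction in (S.2), all dotted symbols have only terms of degree at least 3. This gives the functionals for $x$ and $\zeta_k$. We write $\partial/\partial\zeta_k$ for the corresponding derivations.

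For $1\le k<T$, the variable $\zeta_1$ occurs in $Q_k$ only through $\chi_1$. Applying $\partial/\partial\zeta_1$ to (S.5) therefore gives a nonzero multiple of $\dot\zeta_1=v_Tx^\top x$, whose degree-three part is $\sigma_Txx^\top x$. Hence the quadratic part of $\dot v_k$, and so its length-one part, has a nonzero term of degree at most 5.

Now suppose that a combination of $x$, the $f_j$ and the $\dot f_j$ vanishes through degree 6. Degrees one and two show that $x$ and the $f_j$ have coefficient zero. The length-two part of $\dot f_j$ is $\omega_j$ times the length-one part of $\dot v_j$. Since the $\omega_j$ are distinct, the coefficients of $\dot f_j$ vanish for $j\ge1$. The term $xx^\top x$ then shows that the coefficient of $\dot f_0$ vanishes. Together with (S.4), this gives the remaining functionals.

(2) Suppose that the length-one part of $\sum a_kv_k+\sum b_k\dot v_k$ vanishes through degree 8. Then so does the quadratic part. The operators $\partial^2/\partial\zeta_i\partial\dot\zeta_j$ have drop 8, so (S.5) gives $\sum b_kQ_k=0$, and hence $b=0$. The operators $\partial^2/\partial\zeta_i\partial\zeta_j$ then give $a_k=0$ for $k\ge1$. Finally $a_0=0$. ∎

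### C.2 Recovering Every Layer from the Output

**Lemma C.2.** *Each $f_j$ and each $\dot f_j$ is the image of $o_0$ under a linear map of drop 7. The map does not depend on the program, and for every program it sends $\mathcal H$ into $E$.*

*Proof.* We compose the maps of Lemma B.3. Since $o_0=(v_T+\gamma\dot v_T)x^\top$, the quadratic part of $S_{x^\top}o_0$ is
$$Q_T(\zeta)+2\gamma Q_T(\zeta,\dot\zeta)+\gamma\varepsilon Q_T(\dot\zeta).\tag{S.6}$$

Suppose that $\varepsilon\ne\gamma$. The matrix of this form in $(\zeta,\dot\zeta)$ is $\left(\begin{smallmatrix}1&\gamma\\ \gamma&\gamma\varepsilon\end{smallmatrix}\right)\otimes Q_T$, which is nonsingular. So every $\zeta_k$ and $\dot\zeta_k$ is a combination of its partial derivatives. The total drop is $1+6$.

Suppose that $\varepsilon=\gamma$. Then (S.6) equals $Q_T(\zeta+\varepsilon\dot\zeta)$. Its derivatives in $\zeta$ give every $\zeta_k+\varepsilon\dot\zeta_k$, with drop $1+2$. In particular they give
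$$\zeta_1+\varepsilon\dot\zeta_1=wx+\omega_0x+\varepsilon v_Tx^\top x .$$
Applying $S_{x^\top x}$ and taking the quadratic part yields $\varepsilon Q_T(\zeta)$. Its derivatives give every $\zeta_k$, with total drop $3+2+2$. We obtain $\dot\zeta_k$ by subtraction.

In both cases, solve (S.4) for $f_j$ and $\dot f_j$ up to a multiple of $x$, and apply $y\mapsto y-\hat y$. ∎

### C.3 Reduction to Tensors

We next turn the symbols $v_j,\dot v_j$ into independent letters. Introduce formal letters with the names $v_0,\dots,v_T,\dot v_1,\dots,\dot v_T$ and $\delta W_l$, together with their transposes. Let $\mathcal T$ be the algebra of words in these letters with matching shapes, in which words of length at least four are set to zero.

**Lemma C.3.** *There is a homomorphism $\Theta:\mathcal N\to\mathcal T$ for the matrix product with the following properties.*

1. *It preserves shapes and transposes, and it vanishes in degrees above 24.*
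2. *It sends each symbol $v_j,\dot v_j,\delta W_l$ to its letter.*
3. *It vanishes on atoms whose two axes have the same kind, except for $\delta W_l$ and $\delta W_l^\top$.*

*Proof.* Lemma C.1(2) gives functionals $\xi_y$ that are dual to the length-one parts of the symbols $y\in\{v_j,\dot v_j\}$ and supported on atoms of degree at most 8. For an atom $\Gamma$ of shape $m\times n$, put $\Theta_0(\Gamma)=\sum_y\xi_y(\Gamma)\,y$. Define $\Theta_0$ on atoms of shape $n\times m$ by transposition. Send the weight edges to their letters, send all other atoms to zero, and extend multiplicatively.

A diagram of degree above 24 has length at least four or contains an atom of degree above 8, so $\Theta_0$ vanishes on it. Also, $\Theta_0$ sends the symbol $y$ to the letter $y$ plus longer words. The endomorphism $\tau$ of $\mathcal T$ that sends each letter to this image is unipotent, hence invertible. It preserves shapes and transposes and fixes the weight letters. Take $\Theta=\tau^{-1}\Theta_0$. ∎

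We classify the charged products by their row, inner and column axes.

| Number | Axes | Work |
|---|---|---|
| $p$ | $(m,m,n)$ or $(n,m,m)$ | $m^2n$ |
| $q$ | $(m,n,m)$ | $m^2n$ |
| $r$ | $(n,m,n)$ | $mn^2$ |
| $s$ | $(m,n,n)$ or $(n,n,m)$ | $mn^2$ |

Products with three axes of the same kind are allowed but will not be counted.

Let $P$ be the span of the letters $v_j,\dot v_j$, and let $\Omega$ be the span of the weight letters and their transposes. For $a,b,c\in P$ and $\omega\in\Omega$, we keep only the words $\omega a$, $ab^\top$, $a^\top b$ and $ab^\top c$, and we write them as tensors. In this notation, (S.2) and (S.3) become
$$\begin{gathered}
f_j=\omega_j\otimes v_j,\qquad \dot f_j=\omega_j\otimes\dot v_j+v_{j^*}\otimes v_j\otimes(v_j+\varepsilon\dot v_j)\qquad(0\le j<T),\\
o_j=v_{j^*}\otimes(v_j+\gamma\dot v_j)+\gamma\,\dot v_{j^*}\otimes(v_j+\varepsilon\dot v_j)\qquad(0\le j\le T).
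\end{gathered}\tag{S.7}$$

**Lemma C.4.** *Every program determines three spaces:*

- *$O\subset P\otimes P$, spanned by $q$ tensors of rank at most one and their flips;*
- *$K\subset P\otimes P$, spanned by $r$ tensors $a_i\otimes b_i$ and their flips $b_i\otimes a_i$;*
- *$M\subset(\Omega\oplus(P\otimes P))\otimes P$, spanned by $p$ tensors $(\omega+o)\otimes a$ with $\omega\in\Omega$, $o\in O$, and by $s$ tensors $c\otimes\kappa$ with $\kappa\in K$.*

*If the program computes $F_{\gamma,\varepsilon}$, then $o_j\in O$ and $f_j,\dot f_j\in M$. Along a sequence that approximates $F_{\gamma,\varepsilon}$, these spaces contain tensors converging to (S.7).*

*Proof.* The space $\Theta(E)$ is spanned by the elements $\Theta[Z_1]\,\Theta[Z_2]$ and their transposes. A word $ab^\top$ can arise only from a product with axes $(m,n,m)$, as the product of the letter parts of its operands. So the $ab^\top$ components of $\Theta(E)$ form a space $O$ as stated. Likewise, the $a^\top b$ components form $K$.

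By Lemmas B.3(1) and C.3(3), the $ab^\top$ component of $\Theta[Z]$ lies in $O$ for every $m\times m$ operand $Z$. For every $n\times n$ operand, the $a^\top b$ component lies in $K$ and there is no letter part. Now consider the words $\omega a$ and $ab^\top c$. A product with axes $(m,m,n)$ contributes $(\omega+o)\otimes a$ to them, and a product with axes $(m,n,n)$ contributes $c\otimes\kappa$. Products with an $n\times m$ result contribute in the same way after transposition. This gives $M$.

Suppose that the program computes $F_{\gamma,\varepsilon}$. By Lemma B.2, its output symbols agree with (S.3) through degree 31. Their parts of length at least two lie in $E$, as do the transposes of these parts. By Lemma C.2, $E$ also contains elements that agree with $f_j$ and $\dot f_j$ through degree $31-7=24$. Applying $\Theta$ gives (S.7).

The tensors so obtained are fixed linear functions of the output symbols truncated to degree 31. This proves the statement about sequences. ∎

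### C.4 Rank Inequalities

**Lemma C.5.** *Suppose that programs with counts $(p,q,r,s)$ approximate $F_{\gamma,0}$. Then*
$$p\ge2T-1,\qquad p+s\ge2T,\qquad q\ge T,\qquad q+r\ge T+1 .$$

*Proof.* Linear independence and lower bounds on matrix rank persist under small perturbations, so it suffices to check them for (S.7).

The $2T$ tensors $f_j,\dot f_j$ are independent, which gives $p+s\ge 2T$. Their components in $\Omega\otimes P$ span a space of dimension $2T-1$. Only the first $p$ generators of $M$ have such components, so $p\ge2T-1$.

As matrices, the $o_j$ occupy disjoint rows and disjoint columns. They have rank two for $0<j<T$ and rank one for $j=0,T$. Their sum has rank $2T$, so $q\ge T$.

The last inequality follows if $r\ge1$. If $r=0$, the cubic components of $M$ lie in $O\otimes P$. Contract the last factor of the cubic component of $\dot f_j$ with the coordinate functional of $v_j$. This shows that $O$ contains tensors converging to $v_{j^*}\otimes v_j$ for $j<T$, and a flip gives $j=T$. Together with the $o_j$, these are $2T+2$ independent tensors. Hence $q\ge T+1$. ∎

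For exact programs we need one more observation. Let $\Xi=\operatorname{span}(a_1,\dots,a_r)$, so that $\dim\Xi\le r$. Contracting either factor of an element of $K$ with a functional that vanishes on $\Xi$ gives an element of $\Xi$.

The cubic component of $\dot f_j$ lies in $O\otimes P+P\otimes K$. Contracting its last factor with such a functional gives
$$v_{j^*}\otimes v_j\in O+P\otimes\Xi\qquad\text{whenever } 0\le j<T\text{ and } v_j+\varepsilon\dot v_j\notin\Xi .\tag{S.8}$$

**Lemma C.6.** *A program that computes $F_{\gamma,\varepsilon}$, for any $\varepsilon$, has $p+s\ge2T$ and $q+r\ge T+1$.*

*Proof.* The first bound again follows from the independence of the $f_j,\dot f_j$.

Call $j<T$ *good* if neither $v_j$ nor $v_j+\varepsilon\dot v_j$ lies in $\Xi$. Distinct indices that are not good give independent vectors in $\Xi$, so at least $T-r$ indices are good. For each good $j$, (S.8) gives $d_j\in O$ with $d_j\equiv v_{j^*}\otimes v_j$ modulo $P\otimes\Xi$.

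Consider a linear relation among these $d_j$ and $o_0,\dots,o_T$, and reduce it modulo $P\otimes\Xi$. For good $j$, the row $\dot v_{j^*}$ shows that $o_j$ has coefficient zero. The row $v_{j^*}$ then shows that $d_j$ has coefficient zero. The remaining $o_j$ are independent, so the relation is trivial. Thus $2q\ge(T+1)+(T-r)$, which implies $q+r\ge T+1$. ∎

The next lemma contains the extra cost of exactness.

**Lemma C.7.** *A program that computes $F_{\gamma,0}$ satisfies*
$$\text{(a)}\ \ p+s\ge3T-1,\qquad \text{(b)}\ \ p+r\ge3T-1,\qquad \text{(c)}\ \ 2q+r\ge3T .$$

*Proof.* We regard tensors as matrices whose columns are indexed by the last factor. For scalars $\beta_j$, put
$$h_\beta=\sum_{j<T}(\dot f_j+\beta_jf_j)=\sum_{j<T}\omega_j\otimes(\dot v_j+\beta_jv_j)+\sum_{j<T}(v_{j^*}\otimes v_j)\otimes v_j .$$

(a) Extend $f_0,\dots,f_{T-1}$ to a basis of $M$ using at most $p+s-T$ of its generators, and expand $\sum_j\dot f_j$ in this basis. For some $\beta$, the tensor $h_\beta$ is then a combination of $p_0$ generators $(\omega+o)\otimes a$ and $s_0$ generators $c\otimes\kappa$, with $p_0+s_0\le p+s-T$.

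In the cubic component, take the quotient of the first factor by the span of these $s_0$ vectors $c$. The generators $c\otimes\kappa$ vanish, so the image of $h_\beta$ has rank at most $p_0$. At most $s_0$ of the independent vectors $v_{j^*}$ vanish in the quotient. Hence the row space of the image contains $v_j$ for at least $T-s_0$ indices. It also contains $\dot v_j+\beta_jv_j$ for $1\le j<T$. These vectors are independent, so $p_0\ge2T-1-s_0$, which gives (a).

(b) Subtract suitable elements of $P\otimes K$ from each $f_j$ and $\dot f_j$, so that the results lie in the span of the first $p$ generators. The modified $f_j$ remain independent, since their components in $\Omega\otimes P$ are unchanged. The same basis extension gives $\beta$ and $e\in P\otimes K$ such that $h_\beta+e$ has rank at most $p-T$.

Let $V$ be its row space. It contains $\dot v_j+\beta_jv_j$ for $1\le j<T$. If $j<T$ and $v_j\notin\Xi$, contract the first factor of the cubic component with the coordinate functional of $v_{j^*}$. Contract the second factor with a functional that vanishes on $\Xi$ and equals one at $v_j$. The result is an element of $V$ that lies in $v_j+\Xi$.

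Thus $V+\Xi$ contains $v_0,\dots,v_{T-1}$ and $\dot v_1,\dots,\dot v_{T-1}$. Hence $(p-T)+r\ge2T-1$.

(c) Let $P_0=\operatorname{span}(v_0,\dots,v_T)$. For $j<T$, the column $v_j$ of $o_j$ is $v_{j^*}+\gamma\dot v_{j^*}$. The left factors of the $2q$ generators of $O$ therefore span $P$ modulo $P_0$. Choose $T$ of them that span a complement of $P_0$, and let $\pi:P\to P_0$ be the projection along this complement.

The map $\pi\otimes\mathrm{id}$ annihilates $T$ generators. So the rows of all matrices in $(\pi\otimes\mathrm{id})O$ lie in one space $V$ of dimension at most $2q-T$. By (S.8) with $\varepsilon=0$, the space $V+\Xi$ contains $v_0,\dots,v_{T-1}$. For $1\le j\le T$, the row $v_{j^*}$ of $(\pi\otimes\mathrm{id})o_j$ is $\gamma\dot v_j$ plus a multiple of $v_j$. Hence $\dim(V+\Xi)\ge2T$, and $(2q-T)+r\ge2T$. ∎

### C.5 Proof of Theorems 3.2 and 3.3

Recall that $T=2L-1$. For a program that computes $F_{\gamma,0}$, Lemma C.7(a) gives $p+s\ge6L-4$. Lemma C.7(c) gives $q+r\ge\lceil(6L-3)/2\rceil=3L-1$. The sum is $9L-5$. For the other two claims of Theorem 3.2, Lemmas C.5 and C.6 give $p+q+r+s\ge3T+1=6L-2$.

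The work divided by $m^2n$ is at least $p+q+\rho(r+s)$. Lemma C.5 gives
$$p+\rho s\ge2T-1+\min(1,\rho),\qquad q+\rho r\ge T+\min(1,\rho).$$
Their sum is the claimed bound on $\underline{\operatorname{Work}}$. Here and in the bound on $\underline N$, we pass to a subsequence on which $(p,q,r,s)$ is constant.

For an exact program, put $g(\rho)=p+q-(6L-4)+\rho(r+s)$. Lemma C.5 gives $g(0)\ge0$, and the count above gives $g(1)\ge3L-1$. The combination $3\text{(a)}+\text{(b)}+2\text{(c)}$ in Lemma C.7 gives
$$4(p+q)+3(r+s)\ge4(3T-1)+6T,$$
that is, $g(3/4)\ge3L-\frac32$.

These three bounds are the values of $2\min(1,\rho)+(L-1)\min(3,4\rho)$ at $\rho=0$, $1$ and $3/4$. This function is affine on $[0,3/4]$ and on $[3/4,1]$, and constant for $\rho\ge1$. Since $g$ is affine and nondecreasing, it dominates the function for all $\rho\ge0$. Appendix A supplies the matching algorithms. ∎

### C.6 Derivation of Corollary 3.4

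Suppose that the coefficients are bounded. Then the values of all matrices at the base point are bounded as well, and along a subsequence all these quantities converge.

Replace each entrywise map by its limiting Taylor polynomial. Diagonal and off-diagonal entries can be treated separately with the free masks $I$ and $J-I$. The derivatives of the output through order 31 depend continuously on the coefficients and base values. The resulting program therefore agrees with $F_{\gamma,0}$ through order 31 at the base point. This is all that Lemma C.4 uses, so the program has at least $9L-5$ charged products, which is a contradiction. ∎

## D Derivation of Theorem 4.1

**Upper bounds.** Evaluate $\nabla\mathcal L(\theta(\varepsilon\nu))$ for $\nu\in\Lambda$, using $d(3L-1)$ products. The mixed forward difference of order $\nu$ uses only the nodes $\varepsilon\nu'$ with $\nu'\le\nu$, and these indices lie in $\Lambda$. After division by $\nu!\,\varepsilon^{|\nu|}$, it converges with all derivatives to the required coefficient.

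For exact evaluation, run backpropagation over $\mathbb A$. Each of the $3(L-1)$ products in the layers $l\ge2$ takes $R(\mathbb A)$ real matrix products. Each of the two products in the first layer takes $d$, because $X$ does not depend on $t$. For the two special sets, $R(\mathbb A)\le2k+1=2d-1$. This follows from the product rule in the first case, and from interpolation at $2k+1$ points in the second.

**Reduction.** Use the same base point, with $\theta^{(\nu)}=0$ for $\nu\ne0$. Each coefficient of $W_l(t)-wI$ is now a variable, and Appendix B applies without change. The undotted formulas of Section C.1 hold with coefficients in $\mathbb A$. In particular,
$$f_j(t)=\omega_j(t)v_j(t),\qquad o_j(t)=v_{j^*}(t)v_j(t)^\top,\qquad v_0(t)=x,$$
where the $o_j(t)$ are the symbols of the outputs and their transposes. We write a superscript $(\nu)$ for the coefficient of $t^\nu$.

The element $f_j^{(\nu)}$ equals $\sigma_j\omega_j^{(\nu)}x$ plus terms of higher degree. So $x$ and the $\zeta_k^{(\nu)}$ have dual functionals supported in degrees at most 2.

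The quadratic part of $v_k^{(\nu)}$ is the coefficient of $t^\nu$ in $Q_k(\zeta(t))$. These forms are independent, because the coefficients of the $\chi_k(\zeta(t))$ are nonzero and involve disjoint sets of monomials. Hence the length-one parts of $x$ and the $v_k^{(\nu)}$, $k\geq1$, are independent after truncation to degree 4. We can therefore construct $\Theta$ for these letters as in Lemma C.3.

To recover the layers, apply $S_{x^\top}$ to $o_0^{(\nu)}=v_T^{(\nu)}x^\top$, take the quadratic part, and differentiate in $\zeta_i^{(0)}$. The result is $(\partial_iQ_T)(\zeta^{(\nu)})$. Since $Q_T$ is nondegenerate, we obtain every $\zeta_k^{(\nu)}$, and hence every $f_j^{(\nu)}$, with drop 3.

The proof of Lemma C.4 now gives two statements. The span of $p$ matrices of rank at most one contains all coefficients of $\omega_j(t)\otimes v_j(t)$ for $0\le j<T$. The span of $2q$ such matrices contains all coefficients of $v_{j^*}(t)\otimes v_j(t)$ for $0\le j\le T$. For an approximating sequence, the spans contain matrices converging to these coefficients.

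**Lower bounds.** The two families consist of $dT$ and $d(T+1)$ independent matrices. Even for approximations, we thus have $p\ge dT$ and $2q\ge d(T+1)$. This gives $\underline N(F_\Lambda)\ge d(3L-1)$.

For an exact program, set the letter $x$ to zero. This annihilates a subspace of dimension at least $d$ in the first span, coming from $j=0$. It annihilates a subspace of dimension at least $2d$ in the second, coming from $j=0,T$. The images are therefore spanned by at most $p-d$ and $2q-2d$ rank-one matrices.

In each family, the indices $0<j<T$ occupy disjoint rows and disjoint columns. Together they give the coordinate matrices of multiplication in $\mathbb A^{T-1}$. The rank of a bilinear map is the least number of rank-one matrices whose span contains its coordinate matrices. Hence
$$p\ge R(\mathbb A^{2L-2})+d,\qquad 2q\ge R(\mathbb A^{2L-2})+2d,$$
and so $N(F_\Lambda)\ge\frac32R(\mathbb A^{2L-2})+2d$.

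Finally, Alder & Strassen (1981) proved that a finite-dimensional associative unital algebra $\mathbb B$ with exactly $j$ maximal two-sided ideals has $R(\mathbb B)\ge2\dim\mathbb B-j$. Since $\mathbb A$ is local, this gives $R(\mathbb A^{2L-2})\ge(2d-1)(2L-2)$, which is the remaining inequality. ∎
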